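\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
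\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\Sc}{\Sigma^{\mathrm{c}}}
\newcommand{\Sq}{\Sigma^{\mathrm{q}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[AMP for quantum spin dynamics]{Approximate Message Passing for
fixed-time quantum spin dynamics with rotationally invariant couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $n$ quantum spins of fixed dimension that start in a product state and
interact in pairs through an orthogonally invariant random matrix $\W$ with a
bounded, convergent spectrum. The local data of the spins are i.i.d.\ and
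independent of $\W$. The Hamiltonian may depend on time, and its terms need not
commute.

On every fixed time interval, we prove a state evolution as $n\to\infty$. After
an Onsager correction, the operator-valued field acting on a spin converges in
moments to a Gaussian quantum field. The correction and the covariance are given
by the free cumulant formulas of Approximate Message Passing (AMP), with
commutators in the place of derivatives.

We deduce that a classical AMP algorithm computes the local expectation values
of this dynamics, for the given matrix and to any fixed mean-squared accuracy,
using a number of matrix-vector multiplications that does not depend on $n$. In
particular, for estimating a bounded i.i.d.\ rank-one signal in rotationally
invariant noise, running such a dynamics for a fixed time and measuring the
spins is asymptotically no more accurate than AMP. We also obtain the limiting
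energy of fixed-time quantum annealing and fixed-depth QAOA for these couplings.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\W\in\RR^{n\times n}$ be a symmetric random matrix whose law is invariant
under orthogonal conjugation. An Approximate Message Passing (AMP) algorithm
alternates multiplication by $\W$ with entrywise non-linearities,
\[\bz_t=\W\bu_t-\sum_{s\le t}B_{ts}\bu_s,\qquad
\bu_{t+1}=F_{t+1}(\bz_1,\ldots,\bz_t).\]
Write $\Delta$ for the matrix of normalized inner products of the vectors
$\bu_t$, write $\Phi$ for the lower-triangular matrix of averaged partial
derivatives of the functions $F_t$, and let $\kappa_1,\kappa_2,\ldots$ be the
free cumulants of the spectrum of $\W$. Opper, \c{C}akmak, and Winther
\cite{OCW16} predicted, and Fan \cite{Fan22} proved, that the rows of
$(\bz_1,\ldots,\bz_t)$ are asymptotically $\mathcal{N}(0,\Sigma)$ when
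\begin{equation}\label{eq:classical}
B=\sum_{p\ge0}\kappa_{p+1}\Phi^p,\qquad
\Sigma=\sum_{p,q\ge0}\kappa_{p+q+2}\,\Phi^p\Delta(\Phi^\top)^q.
\end{equation}
This \emph{state evolution} generalizes the Gaussian theory of
\cite{Bol14,BM11}. It has since been carried over to wider classes of matrices
\cite{WZF24,GJKP26} and to continuous-time dynamics of the orthogonally
invariant Sherrington--Kirkpatrick (SK) model \cite{FMWW26}.

In these results the state of the system is a vector of numbers. Here we let
$\W$ couple quantum spins, through the Hamiltonian
\begin{equation}\label{eq:Hintro}
H(t)=\sum_{i=1}^n v_i(t)+\frac12\sum_{\alpha=1}^r J_\alpha(t)
\sum_{i,j=1}^n W_{ij}\,u_i^\alpha u_j^\alpha
\qquad\text{on }(\CC^d)^{\otimes n}.
\end{equation}
The Hermitian operators $v_i(t)$ and $u_i^\alpha$ act on the $i^\text{th}$ spin.
Examples are transverse-field Ising and Heisenberg spin glasses, quantum
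annealing, and the Quantum Approximate Optimization Algorithm (QAOA) of
\cite{FGG14}. We ask whether (\ref{eq:Hintro}) has a state evolution, and
whether its spins can extract information from the matrix that AMP cannot.

The usual tools do not apply. The proof in \cite{Fan22} conditions $\W$ on its
action on finitely many vectors, whereas (\ref{eq:Hintro}) applies $\W$ to
exponentially many configurations in superposition. Classical algorithms for
local expectation values such as \cite{BGM21,WA23} use bounded connectivity,
whereas here $\sum_j|W_{ij}|$ is of order $\sqrt n$.

In physics, dense quantum spin systems are commonly replaced by one spin in a
self-consistent Gaussian environment \cite{BrM80,GBH+21}. The closest rigorous
results that we know concern independent couplings. The limiting energy of
fixed-depth QAOA was computed in \cite{FGGZ22,BGMZ22}, and QAOA was applied to a
Gaussian spiked model in \cite{ZBM24}. The formula for the SK model was related
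to annealing in \cite{BSSP25}, and rewritten as one spin coupled to bosonic
modes in \cite{BKL+25}. These analyses rest on averaging a sum over spin paths
with respect to one coupling at a time. That step is not available for a general
rotationally invariant matrix.

\subsection{Contributions}

All of our results hold for a fixed time horizon $T$ of arbitrary length, a
fixed spin dimension $d$, a product initial state, and any limit spectral
distribution, provided that $\|\W\|$ stays bounded. The spins may carry i.i.d.\
side information, and $\W$ may be perturbed by a rank-one signal with bounded
i.i.d.\ entries. The precise conditions are in Assumption \ref{assump:main}.

\emph{State evolution.} Let $u_i(t)=(u_i^\alpha(t))_{\alpha\le r}$ be the spin
operators in the Heisenberg picture. Theorem \ref{thm:SE} shows that the
operators
\begin{equation}\label{eq:zintro}
z_i(t)=\sum_{j=1}^n W_{ij}u_j(t)-\int_0^t B(t,s)\,u_i(s)\,ds
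\end{equation}
converge in moments to a Gaussian quantum field of covariance $\Sigma$, and that
each spin evolves as if it were coupled to this field alone. (We normalize
$\kappa_1=0$.) The kernels $B$ and $\Sigma$ are again given by
(\ref{eq:classical}). Now $\Delta(t,s)$ is the complex two-point function of a
spin, and $\Phi(t,s)$ is obtained from the expected commutator of $u_i(t)$ and
$u_i(s)$. The convergence covers products of operators in any time order. One
consequence is a formula for the energy reached by annealing and QAOA
(Corollary \ref{cor:energy}).

\emph{Classical simulation.} The state evolution describes averages over $\W$,
but the expectation value of an observable at site $i$ remains a non-trivial
function of $\W$ in the limit. Theorem \ref{thm:sim} shows that a classical AMP
algorithm computes this function. Asymptotic root-mean-squared error $O(\delta)$
requires $rT/\delta$ matrix-vector multiplications, and the non-linearities do
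not depend on $n$.

\emph{Principal Components Analysis.} When the coupling matrix is the data
matrix of the rank-one estimation problem studied in \cite{Fan22}, every
estimator obtained by running (\ref{eq:Hintro}) and measuring the spins is
matched, to any fixed accuracy in mean-squared error, by an AMP algorithm
(Corollary \ref{cor:PCA}). Lower bounds for classical iterative algorithms
therefore apply to these quantum estimators.

We do not obtain a rate of convergence in $n$. The results do not address times
that grow with $n$, thermal initial states of $H$, or sampling from the joint
law of all $n$ measurement outcomes.

\subsection{Organization of paper}
Section \ref{sec:prelim} defines the model and the single-site problem. Section
\ref{sec:sim} presents the simulation algorithm and its consequence for PCA.
Section \ref{sec:SE} states the general state evolution on which they rest.
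Section \ref{sec:ideas} outlines the arguments, and the appendices give the
complete proofs.

\section{Preliminaries on quantum dynamics and free probability}
\label{sec:prelim}

\subsection{Notation and conventions}

We write $\ii=\sqrt{-1}$ and $\tr=n^{-1}\Tr$. A \emph{kernel} is a bounded
measurable map $M:[0,T]^2\to\CC^{r\times r}$. Kernels are multiplied as integral
operators, and $M^\top(t,s)=M(s,t)^\top$. A kernel is \emph{Volterra} if
$M(t,s)=0$ for $s\ge t$. In that case $M^p$ has norm at most $C^p/p!$ as an
operator on bounded functions. A \emph{covariance kernel} is a continuous kernel
for which every finite matrix $(M_{\alpha_p\alpha_q}(t_p,t_q))_{p,q}$ is
Hermitian and positive-semidefinite. Constants $C,c$ never depend on $n$.

\subsection{The spin system}

Each site has a \emph{type} $\xi$, drawn from a fixed probability space. A
\emph{site operator} is a bounded measurable map
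$\xi\mapsto A(\xi)\in\CC^{d\times d}$, with the supremum of the operator norm as
its norm. A \emph{protocol} consists of the law of $\xi$ together with
\begin{itemize}
\item density matrices $\rho(\xi)$, and Hermitian site operators
$u^1,\ldots,u^r$ of norm at most 1;
\item Hermitian site operators $v(t)$ and a real matrix
$J(t)=\operatorname{diag}(J_1(t),\ldots,J_r(t))$, measurable and uniformly
bounded for $t\in[0,T]$;
\item a signal strength $\theta\in\RR$ and a bounded real function $x(\xi)$.
\end{itemize}

\begin{assumption}\label{assump:main}
\hspace{2em}
\begin{enumerate}[(a)]
\item The protocol, including $d$, $r$, and $T$, does not depend on $n$.
\item The types $\xi_1,\ldots,\xi_n$ are i.i.d.
\item $\W=\bO^\top\bLambda\bO$, where $\bO$ is Haar-distributed on the
orthogonal group and independent of the types.
\item $\bLambda$ is deterministic and diagonal, $\|\bLambda\|\le K$ for a
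constant $K$, and the empirical law of its diagonal converges weakly to a law
$\mu$ of mean zero.
\end{enumerate}
\end{assumption}

Let $A_i$ denote $A(\xi_i)$ acting on the $i^\text{th}$ factor of
$\cH=(\CC^d)^{\otimes n}$, and let $\bx$ have entries $x_i=x(\xi_i)$. The
coupling matrix and the Hamiltonian are
\begin{equation}\label{eq:H}
\X=\frac{\theta}{n}\bx\bx^\top+\W,\qquad
H(t)=\sum_i v_i(t)+\frac12\sum_\alpha J_\alpha(t)\sum_{i,j}
X_{ij}\,u_i^\alpha u_j^\alpha .
\end{equation}
Let $U(t)$ solve $\ii\dot U=HU$ with $U(0)=\mathrm{Id}$. For an operator $Y$ on
$\cH$, set
\[Y(t)=U(t)^*YU(t),\qquad
\av{Y}=\Tr\big[(\rho(\xi_1)\otimes\cdots\otimes\rho(\xi_n))\,Y\big].\]
Thus $\av{Y}$ is a function of $\bO$ and the types, and $\EE$ averages over
these.

The mean-zero condition is only a normalization. Subtracting $c\,\mathrm{Id}$
from $\W$ and adding $\frac c2\sum_\alpha J_\alpha(u^\alpha)^2$ to $v$ leaves
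$H$ unchanged. If $\bLambda$ is random and independent of everything else, and
satisfies (d) almost surely for large $n$, then our results apply conditionally
on $\bLambda$. This includes the GOE.

\subsection{Gaussian quantum fields and the single-site model}
\label{sec:single}

Given a covariance kernel $\Sigma$, choose vectors $k_\alpha(t)$ in a complex
Hilbert space with inner products $\Sigma_{\alpha\beta}(t,s)$. On the bosonic
Fock space, let $z^\alpha(t)$ be the sum of the creation and annihilation
operators of $k_\alpha(t)$. We call $z$ the \emph{Gaussian quantum field} of
covariance $\Sigma$. Its vacuum moments follow Wick's rule: they are sums over
pairings, in which a factor $z^\alpha(t)$ paired with a factor $z^\beta(s)$ to
its right contributes $\Sigma_{\alpha\beta}(t,s)$. Also
\[[z^\alpha(t),z^\beta(s)]=2\ii\Img\Sigma_{\alpha\beta}(t,s),\]
so a real kernel $\Sigma$ gives an ordinary Gaussian process.

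For a type $\xi$ and a function $y\in L^1([0,T];\RR^r)$, the \emph{single-site
model} is one spin coupled to this field, as in \cite{FV63}. Its Hamiltonian is
\begin{equation}\label{eq:single}
v(t)+\sum_\alpha J_\alpha(t)\,u^\alpha\otimes\big(z^\alpha(t)+y_\alpha(t)\big).
\end{equation}
A product of $p$ fields applied to a finite-particle vector has norm at most
$C^p\sqrt{p!}$. Dyson's series therefore converges and defines a unitary
propagator, again written $U(t)$. It preserves the dense subspace on which all
exponentials of the number operator are defined, and operator identities are
understood on this subspace. For a site operator $A$ we put
$A(t)=U(t)^*AU(t)$, while $z(t)$ always denotes the field itself. We write
$\av{\cdot}_{\Sigma,y,\xi}$ for the expectation in the product of $\rho(\xi)$
and the vacuum.

\subsection{Free cumulants}

Let $\kappa_1=0,\kappa_2,\kappa_3,\ldots$ be the free cumulants of $\mu$. They
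satisfy $|\kappa_p|\le(16K)^p$, and the R-transform
$R(a)=\sum_{p\ge1}\kappa_{p+1}a^p$ is characterized for small $|a|$ by
\begin{equation}\label{eq:R}
\int G(\lambda,a)\,d\mu(\lambda)=1,\qquad
G(\lambda,a)=\frac{1}{1-a(\lambda-R(a))}.
\end{equation}
See \cite[Lectures 12 and 13]{NS06}. We abbreviate $\bar f=\int f\,d\mu$.

\section{Classical simulation and structured Principal Components Analysis}
\label{sec:sim}

\subsection{Simulation by AMP}

The algorithm uses a Volterra kernel $B$ and a covariance kernel $\Sq$. Both
depend only on the protocol and on $\mu$, and they are defined in
(\ref{eq:BSigma}) and (\ref{eq:Sq}) below. For a product
$w=A^1(t_1)\cdots A^L(t_L)$ of evolved site operators, set
\[F_w(y,\xi)=\av{w}_{\Sq,y,\xi},\qquad
F_t(y,\xi)=\big(F_{u^\alpha(t)}(y,\xi)\big)_{\alpha\le r}\in\RR^r.\]
The value $F_t(y,\xi)$ depends on $y$ only through its restriction to $[0,t)$.

Fix a step size $\delta>0$ such that $T/\delta$ is an integer. For
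$k=0,\ldots,T/\delta-1$, define $\bu_k,\by_k\in\RR^{n\times r}$ by
\begin{align}
\bu_k&=\big(F_{k\delta}(\hat y_i,\xi_i)\big)_{i\le n},\label{eq:AMP1}\\
\by_k&=\X\bu_k-\sum_{j<k}\bu_jB_{kj}^\top,\qquad
B_{kj}=\int_{j\delta}^{(j+1)\delta}B(k\delta,s)\,ds.\label{eq:AMP2}
\end{align}
Here $\hat y_i$ is the step function equal to the $i^\text{th}$ row of $\by_j$
on $[j\delta,(j+1)\delta)$. Thus (\ref{eq:AMP1}) applies a fixed function to
each row of $(\by_0,\ldots,\by_{k-1})$ and the corresponding type.

If $w$ is a product of operators attached to several sites, let $w|_i$ be the
product of its factors at site $i$, kept in their order and read in the
single-site model.

\begin{theorem}\label{thm:sim}
Suppose Assumption \ref{assump:main} holds. Let
$w=A^1_{i_1}(t_1)\cdots A^L_{i_L}(t_L)$ for fixed site operators, fixed sites,
and fixed times in $[0,T]$. There is a constant $C$, not depending on $\delta$,
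such that
\[\limsup_{n\to\infty}\;\EE\,\Big|\av{w}-\prod_i F_{w|_i}(\hat y_i,\xi_i)
\Big|^2\le C\delta^2.\]
In particular, for every site operator $A$ and $t\in[0,T]$,
\[\limsup_{n\to\infty}\;\frac1n\sum_{i=1}^n
\EE\,\big|\av{A_i(t)}-F_{A(t)}(\hat y_i,\xi_i)\big|^2\le C\delta^2.\]
\end{theorem}

The proof is in Appendix \ref{app:sim}. Informally, the field felt by a spin has
two parts. One is its mean given $\X$ and the types, which varies from site to
site and is computed by (\ref{eq:AMP2}). The other is the quantum fluctuation
around this mean, which has the same covariance $\Sq$ at every typical site and
is built into the non-linearity.

\subsection{Structured PCA}

Let the types be $\xi_i=(x_i,e_i)$, where $x_i$ is a bounded signal entry and
$e_i$ is side information taking finitely many values. We observe
$\X=(\theta/n)\bx\bx^\top+\W$ and $e_1,\ldots,e_n$, and we wish to estimate
$\bx$.

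A \emph{quantum estimator} is specified by a protocol and a Hermitian site
operator $A$, where $\rho$, $v$, $u^\alpha$, and $A$ depend on the type only
through $e$. It runs (\ref{eq:H}) up to time $T$, measures $A_i$ at every site,
and returns the vector $\hat\bx$ of outcomes. Since $d$ is arbitrary, each site
may contain ancillas. The class thus includes all fixed-depth circuits that
alternate single-site gates with the gates
$\exp(-\ii\gamma\sum_{i,j}X_{ij}u_iu_j)$.

\begin{corollary}\label{cor:PCA}
Suppose Assumption \ref{assump:main} holds, with types as above. For every
quantum estimator $\hat\bx$ and every $\eps>0$, there is an AMP algorithm whose
output $\tilde\bx$ satisfies
\[\limsup_{n\to\infty}\Big(\frac1n\EE\|\tilde\bx-\bx\|^2
-\frac1n\EE\|\hat\bx-\bx\|^2\Big)\le\eps.\]
The algorithm performs a fixed number of multiplications by $\X$. Its
non-linearities do not depend on $n$, are smooth and Lipschitz in the iterates,
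and use no site data other than $e_i$.
\end{corollary}

\begin{remark}
Dudeja, Liu, and Ma \cite[Theorem 2]{DLM24} consider classical iterations with
a fixed number of steps, built from multiplications by functions of $\X$ and
continuously differentiable Lipschitz row-wise maps. Under their assumptions,
which include a H\"older continuous density for $\mu$, no such iteration has a
smaller asymptotic error than their optimal Orthogonal AMP algorithm run for the
same number of steps. Whenever that theorem applies, Corollary \ref{cor:PCA}
shows that the infimum of this error over the number of steps is a lower bound
for all quantum estimators of the above class. The corollary makes no claim
about other quantum algorithms, or about spectral initializations.
\end{remark}

\section{General state evolution for quantum spin systems}\label{sec:SE}

\subsection{Debiasing kernel and limit covariance}

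Let $\Sigma$ be a covariance kernel and let $\nu:[0,T]\to\RR^r$ be continuous.
Write
\[\av{\cdot}_*=\EE_\xi\,\av{\cdot}_{\Sigma,\,x(\xi)\nu,\,\xi},\]
and define the correlation and response kernels
\begin{equation}\label{eq:DeltaPhi}
\Delta_{\alpha\beta}(t,s)=\av{u^\alpha(t)u^\beta(s)}_*,\qquad
\Phi(t,s)=2\cdot\mathbf{1}\{s<t\}\,\Img\Delta(t,s)\,J(s).
\end{equation}
For $s<t$, this says $\Phi_{\alpha\beta}(t,s)
=-\ii J_\beta(s)\av{[u^\alpha(t),u^\beta(s)]}_*$. As in \cite{Fan22}, let
\[\Theta^{(p)}=\sum_{q=0}^p\Phi^q\Delta(\Phi^\top)^{p-q}.\]

\begin{definition}\label{def:SE}
The pair $(\Sigma,\nu)$ \emph{solves the state evolution}, with \emph{debiasing
kernel} $B$, if
\begin{equation}\label{eq:BSigma}
\Sigma=\sum_{p\ge0}\kappa_{p+2}\Theta^{(p)},\qquad
\nu_\alpha(t)=\theta\,\av{x\,u^\alpha(t)}_*,\qquad
B=\sum_{p\ge1}\kappa_{p+1}\Phi^p.
\end{equation}
\end{definition}

Because $\Phi$ is Volterra, $\sup|\Theta^{(p)}|\le C^{p+1}/p!$. Both series
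therefore converge for every $T$, whatever the radius of convergence of $R$. For
the GOE they reduce to $\Sigma=\Delta$ and $B=\Phi$.

\subsection{Main result}

\begin{theorem}\label{thm:SE}
Suppose Assumption \ref{assump:main} holds.
\begin{enumerate}[(a)]
\item The state evolution has a unique solution $(\Sigma,\nu)$ on $[0,T]$.
\item Define $z_i(t)$ by (\ref{eq:zintro}). Let $w$ be any fixed finite product
of operators of the forms $A_i(t)$ and $z_i^\alpha(t)$, with the sites and the
times $t\in[0,T]$ in any order. Then
\[\lim_{n\to\infty}\EE\av{w}=\prod_i\av{w|_i}_*,\]
where on the right $z_i^\alpha(t)$ is read as the Gaussian quantum field
$z^\alpha(t)$ of covariance $\Sigma$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix \ref{app:single}, and part (b) in Appendices
\ref{app:moments} and \ref{app:SE}.

We can now define the kernel $\Sq$ of Section \ref{sec:sim}. A system of $m$
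uncoupled copies of (\ref{eq:H}), sharing the same $\X$ and the same types, is
again of the form (\ref{eq:H}). It has spin dimension $d^m$ and $rm$ coupling
operators, and we call it the \emph{$m$-replica protocol}. Let $\Sc$ be the
off-diagonal $r\times r$ block of the covariance kernel that solves the state
evolution of the 2-replica protocol, and set
\begin{equation}\label{eq:Sq}
\Sq=\Sigma-\Sc.
\end{equation}
We check in Appendix \ref{app:sim} that $\Sc$ is a real covariance kernel and
that $\Sq$ is a covariance kernel.

\subsection{The energy of annealing and QAOA}

\begin{corollary}\label{cor:energy}
Suppose Assumption \ref{assump:main} holds. Let $\bs\in\RR^n$ be the outcome of
measuring $u_1^\alpha,\ldots,u_n^\alpha$ at a fixed time $t\le T$. Then, in mean
square over $\bO$, the types, and the measurement,
\[\frac1n\bs^\top\W\bs\to
\sum_{p\ge1}\kappa_{p+1}\Theta^{(p)}_{\alpha\alpha}(t,t).\]
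\end{corollary}

\begin{remark}
As an illustration, take QAOA of depth one, with $\theta=0$, $d=2$,
$u=\sigma^z$, and initial state $|+\rangle$. We apply $J=1$, $v=0$ for time
$\gamma$, and then $J=0$, $v=\sigma^x$ for time $\beta$. On $[0,\gamma]$, the
field is a single $\mathcal N(0,\kappa_2)$ variable. For $s\le\gamma$ and
$T=\gamma+\beta$, this gives
$\Delta(T,s)=\cos2\beta+\ii e^{-2\kappa_2\gamma^2}\sin2\beta$. Also $\Phi^2=0$.
The limit in Corollary \ref{cor:energy} is then
\[2\kappa_2\,\chi\cos2\beta+\kappa_3\,\chi^2,\qquad
\chi=2\gamma e^{-2\kappa_2\gamma^2}\sin2\beta.\]
For the GOE, half of this is $\gamma e^{-2\gamma^2}\sin4\beta$, in agreement
with \cite{FGGZ22}.
\end{remark}

\section{Proof ideas}\label{sec:ideas}

We follow all joint moments of the spin operators and of the \emph{fields}
\begin{equation}\label{eq:fields}
h_i^{f,\alpha}=\sum_j f(\W)_{ij}\,u_j^\alpha,\qquad
f(\lambda)=\lambda^p,\quad p\ge1.
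\end{equation}
All powers of $\W$ are needed to close the argument, as in \cite{Fan22}. These
moments obey two families of equations. The equation of motion moves a spin
operator backward in time and creates a field. Integration by parts over the
Haar matrix replaces a field by a spin operator at a new site, and creates
further fields at earlier times. This second family is of Schwinger--Dyson type,
cf.\ \cite{CGM09}, and it takes the place of the conditioning argument.

The independent single-site models satisfy the same equations. To check this, we
use Langreth's rule for convolutions along a closed time contour \cite{SvL13}.
It shows that the kernels $\Theta^{(p)}$ are generated by the powers of a single
operator, so that the verification becomes an identity between scalar power
series. The coefficients of these series are the partial moment coefficients of
\cite[Appendix A]{Fan22}.

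It then suffices to show that the infinite system of equations has only one
solution. This plan is familiar from mean-field limits \cite{Spo80}, and we use
time-dependent weights as in the abstract Cauchy--Kowalevski theorem
\cite{Nis77}. The main difficulty is that a field has operator norm of order
$\sqrt n$. Uniqueness needs the asymptotic bound $C^N\prod_iN_i!$ for a product
of $N$ fields, of which $N_i$ are at site $i$. The weaker bound $C^NN!$ would
not be enough for our argument. We prove the required estimate before knowing
anything about the limit. An inequality on the orthogonal group
(Lemma \ref{lem:poincare}) either removes the last field of a product or moves
it to an earlier position, and the second alternative is absorbed by an
exponential weight.

Finally, applying Theorem \ref{thm:SE} to replicas shows that the true
expectation values approximately solve a continuous-time AMP equation. This
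equation is causal and Lipschitz, so Gronwall's inequality compares them with
the iterates (\ref{eq:AMP1}--\ref{eq:AMP2}).

\appendix

\section{The single-site model}\label{app:single}

Throughout the appendices we assume $K=1$. This is no loss, since replacing
$(\W,\theta,J)$ by $(\W/K,\theta/K,KJ)$ preserves $H$ and rescales
(\ref{eq:BSigma}) consistently. The labels $f,g$ denote monomials, so
$\|f(\W)\|\le1$. We drop the index $\alpha$ when it is clear.

\subsection{Words and contours}

A \emph{word} is a product $w=Y_1(t_1)\cdots Y_L(t_L)$ of evolved operators,
called its letters. With $t_0=t_{L+1}=0$ and $U(t,s)=U(t)U(s)^*$,
\[w=U(t_0,t_1)\,Y_1\,U(t_1,t_2)\cdots Y_L\,U(t_L,t_{L+1}).\]
Its \emph{contour} $\cC$ is the path $0\to t_1\to\cdots\to t_L\to0$, regarded as
a set ordered from left to right. The points of $\cC$ are the positions of the
letters and the positions inside the propagators. Its length is
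$\sum_p|t_p-t_{p+1}|$, and we integrate with the orientation
\[\int_\cC d\sigma=\sum_{p=0}^L\int_{t_{p+1}}^{t_p}ds.\]
We write $Z(\sigma)\cdot w$ for the word with $Z$ inserted at the point
$\sigma$. When letters are deleted from $w$, we may keep the same contour. A
contour point also carries an index $\alpha$, which is summed in contour
integrals. By Duhamel's formula, a variation $\delta H$ of the Hamiltonian
changes $w$, through its propagators, by
\begin{equation}\label{eq:duhamel}
-\ii\int_\cC\delta H(\sigma)\cdot w\;d\sigma.
\end{equation}

In the single-site model, expand every propagator in the term
$\sum_\alpha J_\alpha u^\alpha z^\alpha$, keeping intact the unitary evolution
generated by the other terms. Suppose the letters are site operators of norm at
most 1 and $N$ fields that are jointly Gaussian with $z$. Suppose also that all
covariances are bounded by $C_0$ and that $\cC$ has length at most $\ell$. The
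term of order $p$ is an integral over ordered $p$-tuples in $\cC$, and it
contains a Gaussian moment of order $p+N$. By Wick's rule it is at most
$C^{p+N}(p+N-1)!!/p!$. Since $(p+N-1)!!\le2^{p+N}\sqrt{p!\,N!}$, this
\emph{Dyson--Wick series} converges absolutely, and
\begin{equation}\label{eq:singlebound}
|\av{w}_{\Sigma,y,\xi}|\le C^{N+1}N!
\end{equation}
with $C$ depending only on $C_0$, $\ell$, and $J$.

\begin{lemma}\label{lem:single}
Let $\Sigma,\Sigma'$ be covariance kernels bounded by $C_0$.
\begin{enumerate}[(a)]
\item If $w$ consists of $L$ site operators of norm at most 1 at times at most
$t$, then for a constant $C=C(C_0,L,T,J)$,
\[|\av{w}_{\Sigma,y,\xi}-\av{w}_{\Sigma',y',\xi}|
\le C\int_0^t\!\!\int_0^t|\Sigma-\Sigma'|+C\int_0^t|y-y'|.\]
\item $U(t)^*z(t)U(t)=z(t)+\int_0^t2\Img\Sigma(t,s)\,J(s)\,u(s)\,ds$.
\item For any continuous $\nu$, the kernel $\Delta$ in (\ref{eq:DeltaPhi}) is
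Lipschitz. Moreover $\tilde\Delta=\Delta-\Phi\Sigma\Phi^\top$ is a covariance
kernel with entries bounded by 1.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the dependence on $y$ is bounded by (\ref{eq:duhamel}) and unitarity.
For the dependence on $\Sigma$, replace the factors of each Wick pairing one at
a time. The terms of order $p$ then differ by at most
$p\,C^p(p-1)!!/p!$ times $\int_0^t\int_0^t|\Sigma-\Sigma'|$, which is summable
in $p$.

For (b), the derivative of $U(s)^*z^\alpha(t)U(s)$ in $s$ is
$\ii\sum_\beta J_\beta(s)[z^\beta(s),z^\alpha(t)]\,u^\beta(s)$. Integrate this
from $0$ to $t$.

For (c), the time derivative of $u^\alpha(t)$ is a sum of words with at most one
field, so $\Delta$ is Lipschitz by (\ref{eq:singlebound}). In
$\av{u^\alpha(t)z^\beta(s)}_*$, Wick's rule pairs $z^\beta(s)$ with a field from
one of the two propagators, both of which stand to its left. This gives
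\[\av{u^\alpha(t)z^\beta(s)}_*=-\ii\sum_\gamma\int_0^tJ_\gamma(s')
\av{[u^\alpha(t),u^\gamma(s')]}_*\,\Sigma_{\gamma\beta}(s',s)\,ds'
=(\Phi\Sigma)_{\alpha\beta}(t,s).\]Hence $\tilde\Delta$ is the two-point kernel of $u-\Phi z$, and it is
positive-semidefinite. Its diagonal entries are at most those of $\Delta$, which
are at most 1.
\end{proof}

\subsection{Power series identities}

With $G$ as in (\ref{eq:R}), define for small $|a|$
\[b_f(a)=\int f(\lambda)G(\lambda,a)\,d\mu(\lambda),\qquad
c_{g,f}=b_{fg}-b_fb_g,\qquad
\psi_f(\lambda,a)=\big(f(\lambda)-b_f(a)\big)G(\lambda,a).\]
These functions are analytic and bounded on a common disc, uniformly over
monomials $f,g$ and $|\lambda|\le1$. Integrating $G=1+a(\lambda-R)G$ against $f$
gives
\begin{equation}\label{eq:brec}
b_f=\bar f+a\,(b_{\lambda f}-R\,b_f).
\end{equation}
Since $b_1=1$, taking $f=1$ shows $b_\lambda=R$. Then (\ref{eq:brec}) also reads
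$b_f=\bar f+a\,c_{f,\lambda}$, and in particular $a\,c_{\lambda,\lambda}=R$.

For a series $P(a,a')=\sum P_{pq}a^p(a')^q$ that converges near the origin, and
a kernel $M$, set
\[P[M]=\sum_{p,q\ge0}P_{pq}\,\Phi^pM(\Phi^\top)^q.\]
This converges because $\Phi$ is Volterra, and $(PP')[M]=P[P'[M]]$. For a series
$c(a)=\sum c_pa^p$, set
\[\hat c(a,a')=\frac{a\,c(a)-a'c(a')}{a-a'},\qquad\text{so that}\qquad
\hat c[\Delta]=\sum_{p\ge0}c_p\Theta^{(p)}.\]
With $S=\hat c_{\lambda,\lambda}=(R(a)-R(a'))/(a-a')$, the first equation of
(\ref{eq:BSigma}) is $\Sigma=S[\Delta]$.

\begin{lemma}\label{lem:factor}
We have $\hat c_{g,f}=(1-aa'S)\int\psi_g(\lambda,a)\psi_f(\lambda,a')
\,d\mu(\lambda)$.
\end{lemma}
\begin{proof}
From $aG(\lambda,a)=(a^{-1}+R(a)-\lambda)^{-1}$ we get
\[aG(\lambda,a)-a'G(\lambda,a')=(a-a')(1-aa'S)\,G(\lambda,a)G(\lambda,a').\]
Thus $\hat b_f=(1-aa'S)\int fG(\cdot,a)G(\cdot,a')\,d\mu$, and $\hat b_1=1$. The
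right side of the lemma is therefore
\[\hat b_{fg}-\big(b_g(a)\hat b_f+b_f(a')\hat b_g-b_g(a)b_f(a')\big).\]
Multiplying the bracket by $a-a'$ gives $ab_g(a)b_f(a)-a'b_g(a')b_f(a')$, so the
bracket equals $\widehat{b_fb_g}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SE}(a)]
Let $Q=\int\psi_\lambda(\cdot,a)\psi_\lambda(\cdot,a')\,d\mu$. Lemma
\ref{lem:factor} gives $(1+aa'Q)S=Q$, and $1+aa'Q$ is an invertible series. So
$\Sigma=S[\Delta]$ is equivalent to $(1+aa'Q)[\Sigma]=Q[\Delta]$, that is, to
$\Sigma=Q[\tilde\Delta]$. The solutions are thus the fixed points of
\[\mathcal T(\Sigma,\nu)=\Big(Q[\tilde\Delta],\;\theta\av{x\,u(\cdot)}_*\Big),
\qquad Q[\tilde\Delta]=\int\psi_\lambda(\lambda,\Phi)\,\tilde\Delta\,
\psi_\lambda(\lambda,\Phi)^\top d\mu(\lambda).\]
The entries of $\Phi$ are real and bounded by $2\sup|J|$. By Lemma
\ref{lem:single}(c), $Q[\tilde\Delta]$ is a covariance kernel, and the image of
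$\mathcal T$ is bounded by a constant $C_0$ that does not depend on
$(\Sigma,\nu)$.

Consider two pairs bounded by $C_0$, and let $D(t)$ be their sup-distance over
time arguments in $[0,t]$. By Lemma \ref{lem:single}(a), the resulting values of
$\Delta$, $\Phi$, and $\av{xu}_*$ differ on $[0,t]$ by at most $C\int_0^tD$. The
same holds for $\Phi\Sigma\Phi^\top$, where $\Sigma$ appears only under an
integral. It then holds for $Q[\tilde\Delta]$, which is a causal Lipschitz
function of $(\Phi,\tilde\Delta)$. So $\mathcal T^p$ is Lipschitz with constant
$(CT)^p/p!$ on the complete space of pairs bounded by $C_0$, and $\mathcal T$
has exactly one fixed point.
\end{proof}

From now on $(\Sigma,\nu)$ is this solution. Then
$\tilde\Delta=(1-aa'S)[\Delta]$, so Lemma \ref{lem:factor} yields
\[\hat c_{g,f}[\Delta]=\int\psi_g(\lambda,\Phi)\,\tilde\Delta\,
\psi_f(\lambda,\Phi)^\top d\mu(\lambda).\]
This is uniformly bounded, and it is positive-semidefinite jointly in the label,
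the time, and the index $\alpha$. We may therefore enlarge the Fock space to
carry jointly Gaussian quantum fields $z^f$, with $z^\lambda=z$, such that
$(z^g,z^f)$ has covariance $\hat c_{g,f}[\Delta]$. The single-site counterparts
of (\ref{eq:fields}) are
\begin{equation}\label{eq:hsingle}
h^f(t)=U(t)^*\big(z^f(t)+\bar f\,u\big)U(t).
\end{equation}

\subsection{Contour calculus}

For a kernel $M$, let $M^\ret(t,s)=-\ii\,\mathbf 1\{s<t\}(M-M^\top)(t,s)$. Thus
$\Phi=\Delta^\ret J$. For distinct points $\tau,\tau'\in\cC$, let
$M_\cC(\tau,\tau')$ equal $M(\tau,\tau')$ if $\tau$ is to the left of $\tau'$,
and $M(\tau',\tau)$ otherwise. Define an operator on bounded functions on $\cC$
by
\[(\phi k)(\tau)=-\ii\int_\cC\Delta_\cC(\tau,\sigma)J(\sigma)k(\sigma)\,d\sigma.\]

\begin{lemma}\label{lem:contour}
For all $p\ge0$, we have $(\Theta^{(p)})^\ret J=\Phi^{p+1}$ and
$\phi^p\Delta_\cC=\Theta^{(p)}_\cC$, where $\phi$ acts on the first argument.
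Consequently, if $c(a)$ converges near the origin, then $c(\phi)$ converges and
$c(\phi)\Delta_\cC=(\hat c[\Delta])_\cC$.
\end{lemma}
\begin{proof}
Put $\Gamma=\Delta^\ret$, so that
$-\ii(\Delta-\Delta^\top)=\Gamma-\Gamma^\top$ for $t\ne s$. The sum
\[-\ii\big(\Theta^{(p)}-(\Theta^{(p)})^\top\big)
=\sum_{q=0}^p(\Gamma J)^q(\Gamma-\Gamma^\top)(J\Gamma^\top)^{p-q}\]
telescopes to $(\Gamma J)^p\Gamma-\Gamma^\top(J\Gamma^\top)^p$. Its part
supported on $s<t$ is the first term, which proves the first identity.

Let $\tau$ lie to the left of $\tau'$, with times $t$ and $t'$. These points cut
$\cC$ into three pieces. On each piece,
$M_\cC(\tau,\sigma)J(\sigma)M'_\cC(\sigma,\tau')$ depends on $\sigma$ only
through its time and index, so the pieces integrate as $\int_t^0$,
$\int_{t'}^t$, and $\int_0^{t'}$. Adding them gives Langreth's rule
\[-\ii\int_\cC M_\cC(\tau,\sigma)J(\sigma)M'_\cC(\sigma,\tau')\,d\sigma
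=\big(M^\ret JM'+M\,({M'}^\ret J)^\top\big)(t,t').\]
For $(M,M')=(\Delta,\Theta^{(p)})$, the right side is
$\Phi\Theta^{(p)}+\Delta(\Phi^\top)^{p+1}=\Theta^{(p+1)}$. For
$(M,M')=(\Theta^{(p)},\Delta)$, it is
$\Phi^{p+1}\Delta+\Theta^{(p)}\Phi^\top=\Theta^{(p+1)}$. These two cases cover
the two orders of the arguments of $\phi\Theta^{(p)}_\cC$, and the second
identity follows by induction. Finally, $\phi^{p+1}$ has integral kernel
$-\ii\Theta^{(p)}_\cC J$, so its norm is at most $C^{p+1}/p!$.
\end{proof}

The first identity shows $\Sigma^\ret J=B$. Since $\bar\lambda=0$, Lemma
\ref{lem:single}(b) becomes
\begin{equation}\label{eq:onsager}
h^\lambda(t)=z(t)+\int_0^tB(t,s)\,u(s)\,ds.
\end{equation}

\begin{lemma}\label{lem:wick}
Let $w^\circ$ be a word in site operators and fields (\ref{eq:hsingle}), placed
on a contour $\cC$. Suppose its fields have labels $f_p$ and positions $\tau_p$.
Set $K_g(\tau)=\av{h^g(\tau)\cdot w^\circ}_*$ and
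$K_1(\tau)=\av{u(\tau)\cdot w^\circ}_*$. Then
\begin{equation}\label{eq:wick}
K_g=b_g(\phi)K_1+\sum_p\av{w^\circ\setminus p}_*\;
c_{g,f_p}(\phi)\Delta_\cC(\cdot,\tau_p),
\end{equation}
where $w^\circ\setminus p$ omits the letter at $\tau_p$. In particular,
\begin{equation}\label{eq:twopoint}
\av{u(\tau)\cdot h^f(\sigma)}_*=\big(b_f(\phi)\Delta_\cC\big)(\tau,\sigma)
=\big(\hat b_f[\Delta]\big)_\cC(\tau,\sigma).
\end{equation}
\end{lemma}
\begin{proof}
The term $\bar g\,u$ in (\ref{eq:hsingle}) contributes $\bar gK_1$. Apply Wick's
rule to $z^g(\tau)$ in the Dyson--Wick series. By Lemma \ref{lem:contour}, its
pairing with $z^f$ at a point $\sigma$ is
$(c_{g,f}(\phi)\Delta_\cC)(\tau,\sigma)$. The pairings with letters of $w^\circ$
give the sum in (\ref{eq:wick}). The pairings with fields in the propagators
give $c_{g,\lambda}(\phi)\,\phi K_1$. Now use $\bar g+a\,c_{g,\lambda}=b_g$. For
(\ref{eq:twopoint}), take $w^\circ$ to be a single letter $u$, and note that
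contour kernels $M_\cC$ are symmetric in their two arguments.
\end{proof}

\section{Moment bounds for the fields}\label{app:moments}

We return to the system of $n$ spins and condition on the types. In this
appendix $\|\Psi\|^2=\EE_\bO|\Psi(\W)|^2$, for smooth functions $\Psi$ with
values in the tensor product of $\cH$ and a finite-dimensional auxiliary space.

\subsection{Integration by parts}

Let $\bE_{kl}=\be_k\be_l^\top-\be_l\be_k^\top$, and let $D_{kl}$ be the
derivative at $s=0$ along $\W\mapsto e^{s\bE_{kl}}\W e^{-s\bE_{kl}}$. Then
$D_{kl}f(\W)=[\bE_{kl},f(\W)]$. For each fixed $\alpha$, the operators
$u_j^\alpha$ commute with one another. Hence
\begin{align}
D_{kl}h_j^f&=\delta_{jk}h_l^f-\delta_{jl}h_k^f-f(\W)_{jk}\,u_l
+f(\W)_{jl}\,u_k,\label{eq:Dh}\\
D_{kl}H&=\sum_\alpha J_\alpha\big(u_k^\alpha h_l^{\lambda,\alpha}
-u_l^\alpha h_k^{\lambda,\alpha}\big).\label{eq:DH}
\end{align}
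Also $\sum_lD_{kl}\,g(\W)_{li}=-n\,(g(\W)_{ki}-\delta_{ki}\tr g(\W))$. By
rotational invariance, $D_{kl}$ applied to a smooth function has mean zero.
Applying this to $g(\W)_{li}F$ and summing over $l$ gives, for smooth $F$,
\begin{equation}\label{eq:ibp}
\EE\big[(g(\W)_{ki}-\delta_{ki}\tr g(\W))\,F\big]
=\frac1n\sum_l\EE\big[g(\W)_{li}\,D_{kl}F\big].
\end{equation}
We also use that, by concentration of measure on the sphere applied to one
column of $\bO$ given another,
\begin{equation}\label{eq:conc}
\PP\big[|f(\W)_{jk}-\delta_{jk}\tr f(\W)|>\eps\big]\le Ce^{-cn\eps^2}
\end{equation}
uniformly over $j$, $k$, and monomials $f$.

Write $\nabla_k\Psi=n^{-1/2}\sum_lD_{kl}\Psi\otimes\be_l$, which adjoins a copy
of $\CC^n$ to the auxiliary space. Operators act as the identity on the factors
that they do not involve. Define contractions from $\cH$ to $\cH\otimes\CC^n$ by
\[V^1=n^{-1/2}\sum_lu_l\otimes\be_l,\qquad
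V^f=n^{-1/2}\sum_lh_l^f\otimes\be_l=f(\W)V^1.\]
Then (\ref{eq:Dh}) and (\ref{eq:DH}) become
\begin{align}
\nabla_kh_j^f&=\delta_{jk}V^f-f(\W)_{jk}V^1-n^{-1/2}h_k^f\otimes\be_j
+n^{-1/2}u_k\otimes f(\W)\be_j,\label{eq:gradh}\\
\nabla_kH&=\sum_\alpha J_\alpha\big(V^{\lambda,\alpha}u_k^\alpha
-V^{1,\alpha}h_k^{\lambda,\alpha}\big).\label{eq:gradH}
\end{align}
Call an operator a \emph{block} if it has the form $A(f(\W)\otimes\mathrm{Id})A'$,
where $A,A'$ are contractions that do not depend on $\W$. Every block is a
contraction. Since $n^{-1/2}h_k^f=\be_k^\top f(\W)V^1$, each of the four terms
of (\ref{eq:gradh}) is a block, and $\|h_k^f\|_{\mathrm{op}}\le\sqrt n$. The map
$n^{-1/2}\sum_l\bE_{kl}\otimes\be_l$ is a contraction, because
$\sum_l\bE_{kl}^\top\bE_{kl}\preceq n\,\mathrm{Id}$. Therefore $\nabla_k$ of a
block is a difference of two blocks.

\begin{lemma}\label{lem:poincare}
For every field and every smooth $\Psi$, we have
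$\|h_k^f\Psi\|\le2\|\nabla_k\Psi\|+3\|\Psi\|$.
\end{lemma}
\begin{proof}
Let $h^\circ=h_k^f-\tr f(\W)\,u_k$, and write $(\cdot,\cdot)$ for the inner
product at fixed $\W$. Expand one factor $h^\circ$ and apply (\ref{eq:ibp}) with
$F=(u_i\Psi,h^\circ\Psi)$. Summing over $i$,
\[\|h^\circ\Psi\|^2=\frac1n\sum_l\EE\Big[(h_l^fD_{kl}\Psi,\,h^\circ\Psi)
+(h_l^f\Psi,\,h^\circ D_{kl}\Psi)+(h_l^f\Psi,\,(D_{kl}h_k^f)\Psi)\Big].\]
The Hermitian operators $h^\circ$ and $h_l^f$ commute. So the sums of the first
two terms are $\EE(\nabla_k\Psi,V^fh^\circ\Psi)$ and its complex conjugate. The
sum of the third is $\EE(V^f\Psi,(\nabla_kh_k^f)\Psi)$. Hence
$\|h^\circ\Psi\|^2\le2\|\nabla_k\Psi\|\|h^\circ\Psi\|+4\|\Psi\|^2$, which gives
$\|h^\circ\Psi\|\le2\|\nabla_k\Psi\|+2\|\Psi\|$.
\end{proof}

\subsection{Products of fields}

\begin{proposition}\label{prop:moments}
Let $w$ be a word in site operators of norm at most 1 and fields
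(\ref{eq:fields}), with contour length at most $\ell$. Suppose it has $N_i$
fields at site $i$, and let $N=\sum_iN_i$.
\begin{enumerate}[(a)]
\item $\EE|\av{w}|^2\le C(N,\ell,J)$ for all $n$.
\item For fixed $w$, we have
$\limsup_n(\EE|\av{w}|^2)^{1/2}\le C^N\prod_iN_i!$, where $C$ depends only on
$\ell$ and $J$.
\end{enumerate}
\end{proposition}
\begin{proof}
A \emph{chain} is a vector obtained from a unit vector, independent of $\W$, by
applying finitely many factors of the following four kinds: fields, blocks,
contractions independent of $\W$, and propagators $U(t,s)$ whose durations
$|t-s|$ sum to at most $\ell$. The \emph{age} of a factor is the total duration
of the propagators to its right. Let $\bar J=1+\sup_t\sum_\alpha|J_\alpha(t)|$.
The \emph{weighted norm} of a chain $\Psi$ is
\[\|\Psi\|\cdot\exp\big(-4\bar J\cdot\text{the sum of the ages of its fields}\big).\]
The initial state is a mixture of pure states independent of $\W$, and the
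weight lies between $e^{-4\bar J\ell N}$ and 1. So it suffices to bound weighted
norms of chains, uniformly in the types.

Consider the leftmost field of $\Psi$, say at site $k$ and of age $\tau$. Let
$\Psi'$ be the part of the chain to its right. All factors to its left are
contractions, so Lemma \ref{lem:poincare} gives
\begin{equation}\label{eq:peel}
\|\Psi\|\le3\|\Psi'\|+2\|\nabla_k\Psi'\|.
\end{equation}
By the product rule and Duhamel's formula, $\nabla_k\Psi'$ is a sum of the
following terms.
\begin{enumerate}[(i)]
\item For each field of $\Psi'$, four chains in which this field is replaced by
a block from (\ref{eq:gradh}).
\item For each block of $\Psi'$, two chains in which this block is replaced by
another.
\item An integral over the ages $\tau'\in[0,\tau]$, with coefficients bounded in
total by $\bar J$, of chains with $V^\lambda u_k$ inserted at age $\tau'$.
\item The same integral of chains with $V^1h_k^\lambda$ inserted at age $\tau'$.
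\end{enumerate}
In (i)--(iii), there are fewer fields than in $\Psi$, and the sum of their ages
is no larger. In (iv), the number of fields at each site and the number of
blocks to which we are differentiating are no larger than in $\Psi$, and the sum
of ages is smaller by $\tau-\tau'$. Note that
\begin{equation}\label{eq:half}
2\bar J\int_0^\tau e^{-4\bar J(\tau-\tau')}d\tau'\le\tfrac12.
\end{equation}

For (a), let $\Gamma_n(N,P)$ be the supremum of the weighted norm over chains
with at most $N$ fields and at most $P$ blocks. It is at most $n^{N/2}$, hence
finite. By (\ref{eq:peel}) and (\ref{eq:half}),
\[\Gamma_n(N,P)\le\tfrac12\Gamma_n(N,P)+C(N+P+1)\,\Gamma_n(N-1,P+1),
\qquad\Gamma_n(0,P)\le1.\]
Induction on $N$ bounds $\Gamma_n(N,P)$ uniformly in $n$.

For (b), fix a vector $\mathbf N=(N_i)$ of finite support. Restrict to chains
with at most $N_i$ fields at each site $i$, and with at most $P$ blocks, all of
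the form $V^f$. Let $\Gamma^*(\mathbf N,P)$ be the limit superior, as
$n\to\infty$, of the supremum of their weighted norms. It is finite by (a).

We claim that most terms in (i) and (ii) now tend to zero, uniformly over such
chains. The last two terms of (\ref{eq:gradh}) are $n^{-1/2}$ times a field or a
block, so they are negligible by (a). For $j\ne k$, the first term vanishes, and
the second is the scalar $f(\W)_{jk}$ times a chain $\Psi''$. Since
$|\Psi''|\le n^{N/2}$ pointwise, (\ref{eq:conc}) gives
$\|f(\W)_{jk}\Psi''\|\le\eps\|\Psi''\|+o(1)$ for every $\eps>0$. For (ii), put
$\omega=n^{-1/2}\sum_j\be_j\otimes\be_j$, a unit vector. Then (\ref{eq:gradh})
gives
\[\nabla_kV^f=n^{-1/2}\Big(V^f\otimes\be_k-V^1\otimes f(\W)\be_k
-h_k^f\otimes\omega+u_k\otimes(f(\W)\otimes\mathrm{Id})\,\omega\Big).\]
Each term is $n^{-1/2}$ times a field or a block, up to isometries. This proves
the claim.

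What remains of (i) and (ii) are the terms $V^f$ and $f(\W)_{kk}V^1$, for at
most $N_k-1$ fields at the same site $k$. Here $|f(\W)_{kk}|\le1$. These chains,
and those in (iii) and (iv), belong to the restricted class. Therefore
\[\Gamma^*(\mathbf N,P)\le\tfrac12\Gamma^*(\mathbf N,P)
+C\max_{k:N_k\ge1}N_k\,\Gamma^*(\mathbf N-\be_k,P+1),\]
where $C$ depends only on $\ell$ and $\bar J$. Induction on $N$ gives
$\Gamma^*(\mathbf N,P)\le(2C)^N\prod_iN_i!$ for every $P$.
\end{proof}

\section{Proof of the state evolution}\label{app:SE}

In this appendix, the letters of a word are site operators of norm at most 1 and
fields $h_i^{f,\alpha}$. Set
\[\cM_n(w)=\EE\av{w},\qquad\cM_*(w)=\prod_i\av{w|_i}_*,\]
where fields are read on the right as in (\ref{eq:hsingle}). We extend both
functionals linearly.

\begin{proposition}\label{prop:main}
For every word $w$, we have $\cM_n(w)\to\cM_*(w)$.
\end{proposition}

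This implies Theorem \ref{thm:SE}(b). Indeed, expand each factor as
$z_i=h_i^\lambda-Bu_i$, apply dominated convergence to the time integrals using
Proposition \ref{prop:moments}(a), and then use (\ref{eq:onsager}).

\subsection{The limiting equations}

\begin{lemma}\label{lem:equations}
Let $w$ be a word with contour $\cC$, and let $k$ be a site that does not occur
in $w$. The following equations hold exactly for $\cM=\cM_*$, and up to an error
$o(1)$ for $\cM=\cM_n$.
\begin{enumerate}[(a)]
\item Suppose $w=h_i^g(\tau)\cdot w^\circ$, and let $w'=u_k(\tau)\cdot w^\circ$.
Then
\begin{align}
\cM(w)&=\bar g\,\cM(u_i(\tau)\cdot w^\circ)
+\sum_p\Big(\overline{f_pg}\;\cM(w'[p\to u_k])
-\bar g\,\cM(w'[p\to h_k^{f_p}])\Big)\nonumber\\
&\qquad-\ii\int_\cC J(\sigma)\,
\cM\Big(\big(u_kh_i^{\lambda g}-h_k^\lambda h_i^g\big)(\sigma)\cdot w'\Big)
\,d\sigma.\label{eq:SD}
\end{align}
The sum is over the fields $h_i^{f_p}$ of $w^\circ$ at the same site $i$. The
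notation $[p\to Z]$ replaces that letter by $Z$, keeping its time and its index
$\alpha$.
\item Suppose all letters at the largest time $t$ of $w$ are site operators, and
all other letters have times at most $t'<t$. Let $w_s$ be $w$ with $t$ replaced
by $s$. Group the letters at time $t$ into maximal runs of consecutive letters.
Then
\begin{equation}\label{eq:EOM}
\cM(w)=\cM(w_{t'})+\int_{t'}^t\sum_{\text{runs }Y}\;\sum_{i\text{ in }w}
\cM\big(w_s[Y\to L_i(s)Y]\big)\,ds,
\end{equation}
where a run $Y$ is regarded as an operator and
\[L_i(s)Y=\ii[v_i(s),Y]+\ii\sum_\alpha J_\alpha(s)\,[u_i^\alpha,Y]\,
\big(h_i^{\lambda,\alpha}+\theta x_ix_ku_k^\alpha\big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be the set of sites of $w$.

\emph{Part (a) for $\cM_n$.} Write $h_i^g=\sum_kg(\W)_{ki}u_k$ and apply
(\ref{eq:ibp}). With $\mathcal D_k=\sum_lg(\W)_{li}D_{kl}$,
\[\cM_n(w)=\tr g(\W)\,\cM_n(u_i(\tau)\cdot w^\circ)
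+\frac1n\sum_{k=1}^n\EE\big[\mathcal D_k\av{u_k(\tau)\cdot w^\circ}\big].\]
By (\ref{eq:Dh}) and (\ref{eq:DH}),
\begin{align*}
\mathcal D_kh_j^f&=\delta_{jk}h_i^{fg}-g(\W)_{ji}\,h_k^f-f(\W)_{jk}\,h_i^g
+(fg)(\W)_{ji}\,u_k,\\
\mathcal D_kH&=\sum_\alpha J_\alpha\big(u_k^\alpha h_i^{\lambda g,\alpha}
-h_k^{\lambda,\alpha}h_i^{g,\alpha}\big).
\end{align*}
By (\ref{eq:duhamel}) and Proposition \ref{prop:moments}(a), every term of the
sum over $k$ is bounded. The terms with $k\in I$ therefore contribute $O(1/n)$.
The terms with $k\notin I$ are all equal, by exchangeability of the sites. For
such $k$, the derivative of the propagators gives the integral in (\ref{eq:SD}).
In the derivative of a field, (\ref{eq:conc}), Cauchy--Schwarz, and Proposition
\ref{prop:moments}(a) allow us to replace each matrix entry by its limit. Only
$j=i$ survives, and it gives $\overline{fg}\,u_k-\bar g\,h_k^f$.

\emph{Part (b) for $\cM_n$.} A run $Y$ acts only on the sites in $I$, so
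\[[H,Y]=\sum_{i\in I}[v_i,Y]+\sum_\alpha J_\alpha\bigg(\sum_{i\in I}
[u_i^\alpha,Y]\sum_{k\notin I}X_{ik}u_k^\alpha
+\frac12\sum_{i,j\in I}X_{ij}[u_i^\alpha u_j^\alpha,Y]\bigg).\]
Since $\bar\lambda=0$, all entries $W_{ij}$ and $X_{ij}$ with $i,j\in I$ tend to
zero in $L^2$. So the last sum is negligible, and
$\sum_{k\notin I}W_{ik}u_k$ may be replaced by $h_i^\lambda$. By
exchangeability, $(\theta/n)\sum_{k\notin I}x_ix_ku_k$ may be replaced by
$\theta x_ix_ku_k$ for a single $k\notin I$. The errors are uniform in $s$ by
Proposition \ref{prop:moments}(a).

\emph{Part (b) for $\cM_*$.} The factor at site $k$ is
$\theta\av{xu^\alpha(s)}_*=\nu_\alpha(s)$. The equation is then the product rule
together with Heisenberg's equation for (\ref{eq:single}).

\emph{Part (a) for $\cM_*$.} Sites other than $i$ and $k$ contribute a common
factor. The factor at site $k$ is $\Delta_\cC$ or is given by
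(\ref{eq:twopoint}). Use the notation of Lemma \ref{lem:wick} for
$w^\circ|_i$, and recall $b_\lambda=R$. Then (\ref{eq:SD}) is the value at
$\tau$ of the identity
\[K_g=\bar gK_1+\sum_p\av{w^\circ|_i\setminus p}_*
\big(\overline{f_pg}-\bar g\,b_{f_p}(\phi)\big)\Delta_\cC(\cdot,\tau_p)
+\phi K_{\lambda g}-\phi R(\phi)K_g.\]
Substitute (\ref{eq:wick}) for $K_g$ and $K_{\lambda g}$. The coefficients of
$K_1$ agree by (\ref{eq:brec}). The coefficients of each
$\Delta_\cC(\cdot,\tau_p)$ agree provided that
\[c_{g,f}=\overline{fg}-\bar g\,b_f+a\,(c_{\lambda g,f}-R\,c_{g,f}).\]
This is (\ref{eq:brec}) for $fg$, minus $b_f$ times (\ref{eq:brec}) for $g$.
\end{proof}

\subsection{Uniqueness argument}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix an integer $P$. We consider the words for which every $s>0$ satisfies
\[\#\big\{p:\min(t_p,t_{p+1})<s\le\max(t_p,t_{p+1})\big\}\le P.\]
Every word belongs to this class for some $P$, and the right sides of
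(\ref{eq:SD}) and (\ref{eq:EOM}) stay in the class. The contour of such a word
has length at most $PT$, and it spends a length at most $P\eps$ in any time
interval of length $\eps$. There are at most $P$ runs at its largest time, if
that time is positive.

Let $\mathcal E(w)=\limsup_n|\cM_n(w)-\cM_*(w)|$. Let $N_i$ count the fields of
$w$ at site $i$, and define the size $|w|=\sum_{i\text{ in }w}(N_i+1)$. By
Proposition \ref{prop:moments}(b) and (\ref{eq:singlebound}), there is a
constant $C_1\ge1$, the same for the whole class, such that
\begin{equation}\label{eq:apriori}
\mathcal E(w)\le2\,C_1^{|w|}\prod_iN_i!.
\end{equation}
By Lemma \ref{lem:equations}, $\mathcal E$ satisfies (\ref{eq:SD}) and
(\ref{eq:EOM}) as inequalities, with all coefficients replaced by their absolute
values. Here we use Fatou's lemma for the integrals, which is justified by
Proposition \ref{prop:moments}(a).

If all times of $w$ are 0, then the integral in (\ref{eq:SD}) vanishes and the
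other terms have fewer fields. Without fields, $\cM_n=\cM_*$ at time 0. So
$\mathcal E(w)=0$ for these words, by induction on the number of fields.

Suppose now that $\mathcal E$ vanishes on all words with times at most $t_*$. We
show that the same holds up to time $t_*+\eps$, for some $\eps>0$ that does not
depend on $t_*$. Let $t(w)$ be the larger of $t_*$ and the largest time of $w$.
Let $N^+(w)$ be the number of fields at times greater than $t_*$. For constants
$Z,\Lambda\ge1$ and $\eps\le1/\Lambda$ to be chosen, put
\[\Omega(w)=\big(C_1e^{\Lambda(t(w)-t_*)}\big)^{|w|}\,Z^{N^+(w)}\prod_iN_i!,
\qquad\eta=\sup_{t(w)\le t_*+\eps}\frac{\mathcal E(w)}{\Omega(w)}.\]
By (\ref{eq:apriori}), $\eta\le2$. We claim that
\begin{equation}\label{eq:contraction}
\mathcal E(w)\le\tfrac12\eta\,\Omega(w)\qquad\text{whenever }t(w)\le t_*+\eps.
\end{equation}
We prove this by induction on the number of distinct times of $w$ that exceed
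$t_*$. If there are none, then $\mathcal E(w)=0$. Otherwise let $t=t(w)$. The
constants $C_2,C_3$ below do not depend on $Z$, $\Lambda$, $\eps$, $t_*$, or
$w$.

\emph{Case 1: some field occurs at time $t$.} Apply (\ref{eq:SD}) to this field,
and let $i$ be its site. Each word on the right has largest time $t$ and size at
most $|w|+2$. So the first factor of $\Omega$ grows by at most $(eC_1)^2$. The
other two factors change as follows.
\begin{itemize}
\item In the first term, $N^+$ drops by one and $\prod_jN_j!$ does not increase.
\item The sum over $p$ has $2(N_i-1)$ terms. In each, $N^+$ drops by at least
one, and $\prod_jN_j!$ is divided by $N_i(N_i-1)$.
\item In the integral, $N_i$ is unchanged and $N_k\le1$, so $\prod_jN_j!$ is
unchanged. If the time of $\sigma$ is at most $t_*$, then $N^+$ drops by one.
Otherwise $N^+$ increases by at most one, and such $\sigma$ have total length at
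most $P\eps$.
\end{itemize}
Therefore $\mathcal E(w)\le C_2(Z^{-1}+\eps Z)\,\eta\,\Omega(w)$. This gives
(\ref{eq:contraction}) if $Z\ge4C_2$ and $\eps\le1/(4C_2Z)$. We now fix such a
$Z$.

\emph{Case 2: all letters at time $t$ are site operators.} Apply (\ref{eq:EOM}),
where $t'$ is the larger of $t_*$ and the next largest time of $w$. For each run
and each site $i$, the integrand is a combination of a bounded number of words,
with bounded coefficients. Each has largest time $s$, size at most $|w|+1$, and
at most one new field, which is at site $i$. Its weight is thus at most
$eC_1Z(N_i+1)\,\Omega(w_s)$. Summing over runs and sites,
\[\mathcal E(w)\le\mathcal E(w_{t'})
+C_3Z\eta\int_{t'}^t|w|\,\Omega(w_s)\,ds.\]
Since $\frac{d}{ds}\Omega(w_s)=\Lambda|w|\,\Omega(w_s)$, any choice
$\Lambda\ge2C_3Z$ gives
\[\mathcal E(w)\le\mathcal E(w_{t'})
+\tfrac12\eta\big(\Omega(w)-\Omega(w_{t'})\big).\]
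The induction hypothesis applies to $w_{t'}$, and (\ref{eq:contraction})
follows.

Taking the supremum in (\ref{eq:contraction}) yields $\eta\le\eta/2$, so
$\eta=0$. Finitely many steps of length $\eps$ cover $[0,T]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:energy}]
The variable $n^{-1}\bs^\top\W\bs$ is the outcome of the observable
$Y=n^{-1}\sum_iu_i^\alpha h_i^{\lambda,\alpha}$ at time $t$. By exchangeability,
Proposition \ref{prop:main}, and (\ref{eq:twopoint}),
\[\EE\av{Y(t)}\to\av{u^\alpha(t)h^{\lambda,\alpha}(t)}_*
=\hat R[\Delta]_{\alpha\alpha}(t,t)
=\sum_{p\ge1}\kappa_{p+1}\Theta^{(p)}_{\alpha\alpha}(t,t).\]
In $\EE\av{Y(t)^2}$, the terms with two equal sites contribute $O(1/n)$ by
Proposition \ref{prop:moments}(a). The terms with distinct sites converge to the
square of this limit.
\end{proof}

\section{Analysis of the simulation algorithm}\label{app:sim}

Let $\bar u_i(t)=\av{u_i(t)}$ and $\bar z_i(t)=\av{z_i(t)}$. These are random
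vectors in $\RR^r$, determined by $\bO$ and the types.

\begin{proof}[Proof of Theorem \ref{thm:sim}]
\textbf{Step 1: Replicas.} Apply Theorem \ref{thm:SE} to the $m$-replica
protocol. Given $\bO$ and the types, the replicas are in a product state. So the
correlation kernel of this protocol has diagonal blocks $\Delta$, and all of its
off-diagonal blocks equal the real kernel
\[\Delta^{\mathrm c}(t,s)=\lim_{n\to\infty}\EE\big[\bar u_1(t)\bar u_1(s)^\top\big].\]
Its response and debiasing kernels are therefore block diagonal, with blocks
$\Phi$ and $B$. Its mean is $\nu$ in every replica. By (\ref{eq:BSigma}), its
covariance has diagonal blocks $\Sigma$ and off-diagonal blocks
$\Sc=S[\Delta^{\mathrm c}]$, which are real and do not depend on $m$.

This covariance is positive-semidefinite. Testing it on the difference of two
replicas shows $\Sq=\Sigma-\Sc\succeq0$. Testing it on the sum of all replicas
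shows $\Sigma+(m-1)\Sc\succeq0$ for every $m$, so $\Sc\succeq0$. The field of
each replica can thus be realized as the sum of a common classical Gaussian
process $\zeta$ of covariance $\Sc$ and its own independent quantum field of
covariance $\Sq$. The Dyson--Wick series depends only on the covariance, and it
may be summed conditionally on $\zeta$ because
$\EE\exp(C\|\zeta\|_{L^1})<\infty$.

Let $(\zeta_i,\xi_i)$ be i.i.d.\ pairs, with $\zeta_i$ a copy of $\zeta$
independent of $\xi_i$. For $w$ as in the theorem and paths
$\eta=(\eta_i)$, define
\[\mathcal F_w(\eta)=\prod_iF_{w|_i}(\eta_i+x_i\nu,\;\xi_i).\]
A product of $m$ expectations $\av{\cdot}$ is a single expectation in the
$m$-replica system. Theorem \ref{thm:SE}(b) now gives the following.
\begin{itemize}
\item[($\star$)] All joint moments of the variables $\av{w}$, $\bar z_i(t)$, and
bounded functions of $\xi_i$ converge to those of $\mathcal F_w(\zeta)$,
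$\zeta_i(t)$, and the same functions of $\xi_i$.
\end{itemize}
By Proposition \ref{prop:moments}(a) for the replicas, moments of any given
order are bounded uniformly in $n$ and in the times.

\textbf{Step 2: The expectation values are functions of the mean field.} We show
\begin{equation}\label{eq:meanfield}
\EE\,|\av{w}-\mathcal F_w(\bar z)|^2\to0.
\end{equation}
Let $\mathcal P_p(\eta)$ be the Taylor polynomial of $\mathcal F_w(\eta)$ in
$\eta$ of degree $p-1$, obtained by iterating (\ref{eq:duhamel}). It is a finite
sum of time integrals of monomials in $\eta$, whose coefficients are products of
bounded functions of the individual types. All propagators are unitary, so
\[|\mathcal F_w(\eta)-\mathcal P_p(\eta)|\le
\frac{1}{p!}\Big(C\sum_{i\text{ in }w}\|\eta_i\|_{L^1}\Big)^p.\]
By ($\star$) and H\"older's inequality,
$\limsup_n\EE\|\bar z_i\|_{L^1}^{2p}\le(Cp)^p$, and the same bound holds for
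$\zeta_i$. Hence the $L^2$ norm of the remainder is at most
$\eps_p=(Cp)^{p/2}/p!$, both for $\eta=\zeta$ and, in the limit superior, for
$\eta=\bar z$. Also by ($\star$) and dominated convergence,
\[\EE|\av{w}-\mathcal P_p(\bar z)|^2\to
\EE|\mathcal F_w(\zeta)-\mathcal P_p(\zeta)|^2\le\eps_p^2.\]
Letting $p\to\infty$ proves (\ref{eq:meanfield}).

Next, ($\star$) for one site and for two sites shows that
$(\theta/n)\sum_jx_j\bar u_j(t)\to\nu(t)$ in $L^2$. Define
\[y_i(t)=\sum_jX_{ij}\,\bar u_j(t)-\int_0^tB(t,s)\,\bar u_i(s)\,ds.\]
Then $y_i(t)-\bar z_i(t)-x_i\nu(t)$ is uniformly bounded and tends to zero in
$L^2$. By Lemma \ref{lem:single}(a), (\ref{eq:meanfield}) becomes
\begin{equation}\label{eq:TAP}
\EE\,\Big|\av{w}-\prod_iF_{w|_i}(y_i,\xi_i)\Big|^2\to0.
\end{equation}
In particular, $\bar u_i(t)-F_t(y_i,\xi_i)\to0$ in $L^2$.

\textbf{Step 3: Comparison with the iterates.} For random $n\times r$ matrices,
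use the norm $\|\mathbf Y\|^2=n^{-1}\EE\|\mathbf Y\|_F^2$. All matrices below
have exchangeable rows, so this is also the $L^2$ norm of a single row. Let
$\bar\bu(t)$, $\by(t)$, and $\hat\by(t)$ have rows $\bar u_i(t)$, $y_i(t)$, and
$\hat y_i(t)$.

The map $t\mapsto\bar\bu(t)$ is Lipschitz in this norm, uniformly in $n$, by
Heisenberg's equation and Proposition \ref{prop:moments}(a). Since $\Delta$ is
Lipschitz, $\Phi$ maps bounded functions to Lipschitz functions, and hence so
does $B$. The norm $\|\X\|_{\mathrm{op}}$ is bounded. It follows that
$t\mapsto\by(t)$ is also uniformly Lipschitz.

Let $d_k=\limsup_n\|\bu_k-\bar\bu(k\delta)\|$. Comparing (\ref{eq:AMP2}) with
the definition of $\by$, for $t\in[k\delta,(k+1)\delta)$ we get
\begin{equation}\label{eq:ycompare}
\limsup_{n\to\infty}\|\hat\by(t)-\by(t)\|\le
C\Big(d_k+\delta\sum_{j<k}d_j+\delta\Big).
\end{equation}
By (\ref{eq:AMP1}), (\ref{eq:TAP}), and Lemma \ref{lem:single}(a),
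\[d_k\le C\limsup_{n\to\infty}\int_0^{k\delta}\|\hat\by(t)-\by(t)\|\,dt
\le C'\delta+C'\delta\sum_{j<k}d_j.\]
The discrete Gronwall inequality gives $d_k\le C\delta$ for all $k<T/\delta$. By
(\ref{eq:ycompare}), $\limsup_n\int_0^T\|\hat\by-\by\|\,dt\le C\delta$. The
functions $F_{w|_i}$ are bounded and are Lipschitz on $L^1$, so we may replace
$y_i$ by $\hat y_i$ in (\ref{eq:TAP}) at a cost of $C\delta$ in $L^2$. This is
the first claim of the theorem, and the second follows by exchangeability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:PCA}]
Given $\bO$ and the types, the outcome $\hat x_i$ has mean $\av{A_i(T)}$. By
Jensen's inequality,
\[\EE(\hat x_i-x_i)^2\ge\EE\big(\av{A_i(T)}-x_i\big)^2.\]
Run (\ref{eq:AMP1}--\ref{eq:AMP2}) and output
$\tilde x_i=F_{A(T)}(\hat y_i,\xi_i)$. The single-site Hamiltonian
(\ref{eq:single}) and its initial state depend on the type only through $e$, so
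the same is true of all the non-linearities. They are smooth in the values of
the step function $\hat y_i$, with bounded derivatives, by (\ref{eq:duhamel}).
The variables $\tilde x_i$, $\av{A_i(T)}$, and $x_i$ are bounded. Theorem
\ref{thm:sim} therefore gives
\[\frac1n\EE\|\tilde\bx-\bx\|^2\le
\frac1n\sum_i\EE\big(\av{A_i(T)}-x_i\big)^2+C\delta+o(1),\]
and it remains to choose $\delta\le\eps/C$.
\end{proof}

\end{document}
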